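# PRECONDITIONED SHARPNESS-AWARE MINIMIZATION SPENDS ITS RADIUS ON RARE TOKENS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preconditioned sharpness-aware minimization (PSAM) with Adam has been reported to work best at radii up to 25× those of SAM on language tasks, with no such gap in vision. We ask which parameters receive this large perturbation. PSAM divides the current gradient by the previous step's preconditioner, and we show that this lag can determine the whole perturbation. For an embedding table with $V$ Zipf-distributed tokens, there is a phase transition in the probability $p$ that a batch contains the rarest token. If $p>1-\beta_2$, the perturbation is spread out. If $p<1-\beta_2$, a bounded number of rare tokens carry almost all of it. The admissible radius then reaches order $(V/\log V)^{1/(2\alpha)}$, where $\alpha=\log(1-p)/\log\beta_2$. This order is tight and can exceed any prescribed power of the dimension. For softmax output layers, we show that the remaining weights can also receive a vanishing share of the radius. The results allow nonconvex losses and retain the feedback from the perturbation to the preconditioner. Including the current gradient in the preconditioner removes the transition.

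## 1 INTRODUCTION

Sharpness-aware minimization (SAM) (Foret et al., 2021) evaluates its gradient after an ascent step of length $\rho$. Preconditioned SAM (PSAM) (Singh et al., 2025) takes this step in the geometry of Adam. In the implementation studied by Anonymous (2026), the perturbation is

$$\epsilon_t=\rho\frac{u_t}{\|u_t\|_2},\qquad u_t=D_{t-1}^{-1}g_t, \tag{1}$$

where $g_t$ is the mini-batch gradient and $D_{t-1}$ is the preconditioner from the previous step.

Anonymous (2026) finds that, with a warm start, the best radius of PSAM is 5 to 25 times that of SAM on language tasks. On vision tasks the two radii coincide. The cosine between $g_t$ and $u_t$ is about $0.05$ in the first case and $0.45$ in the second. That work relates these observations through a heuristic argument about the *admissible radius*, up to which the update remains a descent direction. It leaves open why language is special. Its theory also identifies $D_{t-1}$ with $D_t$.

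A Euclidean radius is a budget shared by all parameters. Which parameters does PSAM spend it on?

Consider a token that occurs in a batch with probability $p$. It is absent for $a$ steps with probability $(1-p)^a$, and its second-moment estimate then shrinks by $\beta_2^a$. When it returns, $D_{t-1}$ has not yet seen it, so its contribution to $\|u_t\|_2^2$ is about $\beta_2^{-a}$. This suggests that a few returning tokens dominate equation 1 when $p<1-\beta_2$. A proof must handle coordinates that are coupled through the network, the batch and the normalization. It must also handle a preconditioner that is built from perturbed gradients.

We make three contributions:

- We bound the normalizer $\|u_t\|_2$ from both sides for embedding tables, for any token distribution and any radii. Under Zipf's law the bounds match and give a phase transition at $p=1-\beta_2$.
- We determine the worst-case order of the admissible radius in this setting, without quasiconvexity. We also prove a normalizer bound for softmax layers, where absent tokens still receive gradients.
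- We show that the transition is caused by the one-step lag, which can be removed without an extra gradient evaluation.

## 2 RELATED WORK

**Analyses of SAM and PSAM.** Convergence bounds for SAM (Si & Yun, 2023) and its preconditioned variants (Zhang et al., 2025; Anonymous, 2026) charge for the perturbation through a smoothness constant times a radius. They do not determine how the radius is allocated. To our knowledge, this allocation has not been analyzed for PSAM. Some methods restrict the perturbation by design, to normalization layers (Mueller et al., 2023) or to output embeddings (Wang et al., 2019). We show that PSAM can make such a restriction implicitly.

**Stale second moments.** Shazeer & Stern (2018) trace overly large Adam updates to outdated second moments. ADOPT (Taniguchi et al., 2024) normalizes by the previous second moment and clips the result for stability. In PSAM the Euclidean normalization has a different consequence: one oversized coordinate shrinks all the others. Our mechanism uses two classical ideas. Exponential growth over a memoryless waiting time gives a power law (Reed & Hughes, 2002), and sums with tail index below one are dominated by their largest terms (Darling, 1952).

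**Rare tokens.** Kunstner et al. (2024) attribute Adam's advantage in language modeling to heavy-tailed class frequencies. Ferbach et al. (2026) study Adam under a sparse gradient oracle, and Kar (2026) shows that adaptive optimizers underestimate rare tokens. Glentis et al. (2026) split a token's output gradient into label hits and a softmax background, a split we also use. These works concern the optimizer's update, while we study the perturbation.

## 3 PRELIMINARIES

**Tokens and rows.** The parameter $x=(w,e_1,\dots,e_V)$ consists of dense weights $w\in\mathbb R^m$ and one row $e_i\in\mathbb R^k$ per token. A sample $\xi$ contains a set $T(\xi)$ of at most $S$ tokens, which may depend on each other arbitrarily. Its loss is $\ell(x;\xi)$, and $f=\mathbb E_\xi\ell$. Each step $t\ge1$ draws $B$ fresh i.i.d. samples, with average loss $f_t$. Define

$$\nu_i=\Pr(i\in T(\xi)),\qquad \lambda_i=B\nu_i,\qquad r_i=(1-\nu_i)^B,\qquad p_i=1-r_i .$$

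Let $N_{t,i}$ count the samples of batch $t$ that contain $i$. Row $i$ is *active* if $N_{t,i}\ge1$. We index rows by $i$ and coordinates by $j$. A coordinate inherits $r_j$, $p_j$ and its activity from its row. Dense coordinates are always active, with $r_j=0$ and $p_j=1$.

**Two models.** In the *lookup model*, $\ell(x;\xi)$ is any differentiable function of $w$ and the rows in $T(\xi)$. In the *softmax model*, it is an average of terms

$$-\langle e_y,z\rangle+\log\sum_{i=1}^V\exp\langle e_i,z\rangle, \tag{2}$$

where $y\in T(\xi)$ and the feature $z\in[-1,1]^k$ depends on $\xi$ and, differentiably, on $w$ and the rows in $T(\xi)$. This allows tied input and output embeddings.

**PSAM with Adam.** Write $\beta=\beta_2\in(0,1)$ and $g_t=\nabla f_t(x_t)$. The perturbation follows equation 1 with a deterministic radius $\rho_t\ge0$, and is zero if $u_t=0$. A warm start sets $\rho_t=0$ initially. With $g_t^+=\nabla f_t(x_t+\epsilon_t)$ and $c>0$,

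$$D_t=\mathrm{Diag}\big(\sqrt{\hat v_t}+c\big),\qquad \hat v_t=\sum_{l=0}^{t-1}\omega_{t,l}\,(g^+_{t-l})^2,\qquad \omega_{t,l}=\frac{(1-\beta)\beta^l}{1-\beta^t}, \tag{3}$$

and $\hat v_0=0$. The weights sum to one, $\omega_{t,l}\ge(1-\beta)\beta^l$, and $\sum_{l\ge a}\omega_{t,l}\le\beta^a$.

We require of the update only that $x_t$ be determined before batch $t$ is drawn. Any momentum, weight decay and learning-rate schedule are therefore allowed. The symbols $\mathbb E_t$ and $\Pr_t$ condition on the history before batch $t$.

**Conventions.** Constants $C$ may change between occurrences and depend only on $\beta,k,S$ and the constants in the assumptions. Constants $C_\delta$ also depend on $\delta$. We write $X=O_P(Z)$ if $X/Z$ is bounded in probability, $X=\Omega_P(Z)$ if $Z/X$ is, and $\Theta_P$ for both. Statements about step $t$ need the assumptions only up to that step.

## 4 THE PSAM NORMALIZER

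Coordinate $j$ is perturbed by $\rho_tu_{t,j}/\|u_t\|_2$. The normalizer $\|u_t\|_2$ thus converts the nominal radius into the radius that an ordinary coordinate experiences.

### 4.1 LOWER BOUND

**Assumption 4.1** (Rare rows)**.** *There are a set $R$ of rows and constants $\Lambda,G,\kappa>0$ such that every $i\in R$ has $0<\nu_i\le1/2$ and $\lambda_i\le\Lambda$. Every coordinate $j$ of such a row satisfies $|\partial_j\ell|\le G$ wherever the algorithm evaluates it, and at every step, almost surely,*

$$\Pr_\xi\big(|\partial_j\ell(x_t;\xi)|\ge\kappa\ \big|\ i\in T(\xi)\big)\ge\tfrac12 .$$

The last condition says that samples containing rare tokens are not fitted perfectly. Let

$$M(a)=\sum_{i\in R}\lambda_ir_i^a$$

be the expected number of occurrences, in one batch, of rare tokens absent from the preceding $a$ batches.

**Theorem 4.2** (Lower bound)**.** *Consider the lookup model under Assumption 4.1, with arbitrary radii, and let $0\le a<t$.*

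1. *For each $\delta\in(0,1)$ there is $C_\delta$ such that, if $M(a)\ge C_\delta$, then with probability at least $1-\delta$,*
$$\|u_t\|_2^2\ge\frac{M(a)}{C_\delta(\beta^a+B^2c^2)}. \tag{4}$$
2. *With probability at least $\min\{M(a),1\}/C$, we have $\|u_t\|_2^2\ge1/\big(C(\beta^a+B^2c^2)\big)$.*

The proof is in Appendix A.2. Feedback cannot prevent this growth, because an absent row has zero gradient wherever the perturbation lands.

### 4.2 UPPER BOUND

An upper bound must exclude active coordinates whose gradients are often nearly zero.

**Assumption 4.3** (Gradient scales)**.** *There are a set $J$ of coordinates, deterministic scales $s_j>0$ and a constant $K\ge1$ such that, for all $j\in J$, all $y>0$ and every step,*

$$\mathbb E_t[g_{t,j}^4]\le Kp_js_j^4,\qquad \Pr\nolimits_t\big(j\text{ is active},\ |g^+_{t,j}|\le ys_j\big)\le Ky .$$

*In the softmax model, $J$ contains only dense coordinates.*

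The scales may differ arbitrarily between coordinates. Appendix B.3 gives a loss that satisfies both assumptions at every radius. Define

$$\overline M(a)=\sum_{j\in J}p_j\max\{r_j,\beta^2\}^a .$$

**Theorem 4.4** (Upper bound)**.** *Under Assumption 4.3, for $1\le a<t$ there is a random set $J_a\subseteq J$ such that $\Pr(j\in J_a)\le Cp_j\max\{r_j,\beta^2\}^a$ and, for all $q\in[2,4]$,*

$$\mathbb E\sum_{j\in J\setminus J_a}|u_{t,j}|^q\le C\sum_{b=0}^{a-1}\beta^{-bq/2}\,\overline M(b). \tag{5}$$

The proof is in Appendix A.3. In particular, $\mathbb E|J_a|\le C\overline M(a)$. For the dense block, $\overline M(a)=m\beta^{2a}$. Taking $a=t-1$ shows that, whenever $m\beta^{2t}\to0$,

$$\|u_{t,w}\|_2=O_P(\sqrt m). \tag{6}$$

The dense weights therefore receive a vanishing share of the radius once $\|u_t\|_2\gg\sqrt m$.

## 5 THEORY UNDER ZIPF'S LAW

### 5.1 PHASE TRANSITION

Fix $p\in(0,1)$ with $p\ne1-\beta$, and set

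$$\alpha=\frac{\log(1-p)}{\log\beta},\qquad Z=\begin{cases}\sqrt V,&p>1-\beta\quad(\alpha>1),\\[2pt] (V/\log V)^{1/(2\alpha)},&p<1-\beta\quad(\alpha<1).\end{cases} \tag{7}$$

Roughly, $\alpha$ is the number of times the rarest token occurs within Adam's memory of $1/(1-\beta)$ steps.

**Assumption 5.1** (Zipf regime)**.** *In the lookup model, $V\to\infty$ with $m=O(V)$ and $t/\log V\to\infty$. The frequencies are $\nu_i=\nu_V(V/i)^\zeta$ for a fixed $\zeta>0$, the batch size gives $p_V=p+O(1/V)$, and $c=o(1/(BZ))$. Assumption 4.1 holds for $R=\{i>V/2\}$ and Assumption 4.3 holds for all coordinates. Their constants, and $\beta,k,S$, are fixed.*

**Theorem 5.2** (Concentration on rare tokens)**.** *Under Assumption 5.1, with arbitrary radii, $\|u_t\|_2=\Theta_P(Z)$. Moreover:*

1. *If $p>1-\beta$, then $\|u_t\|_\infty/\|u_t\|_2\to0$ in probability.*
2. *If $p<1-\beta$, then for every $\delta\in(0,1)$ and all large $V$, with probability at least $1-\delta$, at most $C_\delta$ rows of $R$ carry at least a fraction $1-\delta$ of $\|u_t\|_2^2$.*
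3. *If $p<1-\beta$, then for each $z\ge1$ and all large $V$,*
$$C^{-1}z^{-2\alpha}\le\Pr(\|u_t\|_2>zZ)\le Cz^{-2\alpha}. \tag{8}$$

The proof is in Appendix B.1. Each batch activates order $V$ rows, yet below the threshold a bounded number of them take almost the entire perturbation. This holds even when the dense block is as large as the table. By equation 8, the normalizer does not concentrate. Retuning $\rho$ can therefore shift the typical value of the gain $\rho/\|u_t\|_2$, but cannot remove its fluctuations.

A larger $c$ caps the effect of a stale row, but the dense share can still vanish. Suppose $\alpha<1$, $Bc\to0$ and $BcZ\to\infty$. Applying equation 4 with $\beta^a\asymp B^2c^2$, and equation 13 below, gives

$$\|u_t\|_2^2=\Omega_P\!\left(\frac{V\,(Bc)^{2\alpha-2}}{\log(1/(Bc))}\right),$$

which is still much larger than $V$.

### 5.2 ADMISSIBLE RADIUS

Fix the history and the batch at step $t$. For a trial radius $\rho$, let $g_t^+(\rho)$ and $D_t(\rho)$ be the resulting gradient and preconditioner. Following the descent criterion of Anonymous (2026), we consider the update direction without momentum and define

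$$U_t(\rho)=D_t(\rho)^{-1}g_t^+(\rho),\qquad \rho_t^\star=\inf\{\rho\ge0:\langle g_t,U_t(\rho)\rangle\le0\}. \tag{9}$$

At every radius below $\rho_t^\star$, a small enough step along $-U_t(\rho)$ decreases $f_t$. As in the implementation, the perturbation uses $D_{t-1}$ and the update uses $D_t$.

**Theorem 5.3** (Order of the admissible radius)**.** *Under Assumption 5.1, let $m$ be fixed, and let every $\ell(\cdot;\xi)$ be $L$-smooth with $\|\nabla\ell\|_2\le G$.*

1. *If $\rho=o(Z)$, then $\sup_{\rho'\le\rho}\|g_t^+(\rho')-g_t\|_1\to0$ in probability. If $\|\nabla f(x_t)\|_2$ is bounded away from zero, then $\rho_t^\star=\Omega_P(Z)$.*
2. *There is a problem satisfying all these conditions on which, at the end of a warm start, $\rho_t^\star=\Theta_P(Z)$. At the same state, the admissible radius of the SAM perturbation is at most $8$.*

The proof is in Appendices B.2 and B.3. As $p$ decreases, the exponent $1/(2\alpha)$ grows without bound. The ratio between the admissible radii of PSAM and SAM can thus exceed any prescribed power of the dimension.

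The theorem also shows why these radii are safe. The usual smoothness estimate allows the gradient to change by $L\rho$. In fact, until $\rho$ reaches order $Z$, the change tends to zero.

### 5.3 SOFTMAX OUTPUT LAYERS

In the softmax model, an absent token receives a gradient bounded by its predicted probability. The perturbation can raise this probability exponentially, which could refresh the token's second moment and remove the effect. We show that this does not happen to most rare rows.

**Theorem 5.4** (Softmax normalizer)**.** *Consider the softmax model under Assumption 4.1. Suppose $|R|\ge2$ and that the unperturbed rows in $R$ have $\ell_1$ norm at most $H$ at every step. Set*

$$\lambda=\min_{i\in R}\lambda_i,\qquad a=\left\lceil\frac{2\log|R|}{\log(1/\beta)}\right\rceil,\qquad Z_{\rm sm}=\frac{\sqrt{\lambda|R|^3}}{B}.$$

*There is a constant $C$ with the following property. If $CaB\le|R|$, $c\le1/|R|$, $t>a$, and $\rho_\tau\le Z_{\rm sm}/(C\sqrt a)$ for $t-a\le\tau<t$, then*

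$$\Pr\big(\|u_t\|_2\ge Z_{\rm sm}/C\big)\ge1-\frac{Ca^2}{\lambda|R|}. \tag{10}$$

The proof is in Appendix B.4. It assumes nothing about the predictions at the perturbed point.

For Zipf's law with $\zeta=1$ and $R=\{i>V/2\}$, we have $\lambda\asymp B/(V\log V)$. Let $\log^3V\ll B\ll V/\log V$, $c\le1/V$ and $t\gg\log V$. Then, for radii up to $V/(C\sqrt B\log V)$,

$$\|u_t\|_2=\Omega_P\big(V/\sqrt{B\log V}\big). \tag{11}$$

If the dense block has size $O(V)$ and satisfies Assumption 4.3, it receives only $O_P(\sqrt{B\log V/V})$ of the radius. Since $\|u_t\|_2\le\|g_t\|_2/c$, equation 11 is tight up to $\sqrt{\log V}$ when $c=1/V$ and $\|g_t\|_2=O_P(B^{-1/2})$.

## 6 LAG-FREE PSAM

The preconditioner $D_t$ is unavailable when the perturbation is formed, but $D_t(0)$ needs only $g_t$. We can therefore perturb along

$$\bar u_t=U_t(0)=D_t(0)^{-1}g_t .$$

This is Adam's usual normalization of the unperturbed gradient. The stored second moment is still updated with $g_t^+$.

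**Proposition 6.1** (Effect of the lag)**.** *Under Assumption 5.1:*

1. *On both sides of the threshold, $\|\bar u_t\|_\infty\le(1-\beta)^{-1/2}$ and $\|\bar u_t\|_2=\Theta_P(\sqrt V)$. This remains true if earlier steps also perturb along $\bar u$.*
2. *If $p<1-\beta$, then $\cos(u_t,\bar u_t)\to0$ and $\cos(u_t,g_t)\to0$ in probability. Nevertheless, $D_t-D_{t-1}$ restricted to $R$ has Frobenius norm $O_P(V^{-1/2})$.*

The proof is in Appendix C. A lag of one step thus turns the perturbation through a right angle. The Frobenius drift that Anonymous (2026) uses to assess the lag need not detect this, because the responsible entries of the preconditioner are tiny.

## 7 COMPARISON WITH REPORTED EXPERIMENTS

We ran no experiments. This section is a consistency check against the measurements of Anonymous (2026).

Their WikiText-2 run uses $\beta_2=0.95$ and 8,192 tokens per batch, on a corpus of roughly two million tokens. A token that occurs ten times or fewer has $p_i<1-\beta_2$, so gaps longer than Adam's memory are expected.

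Let $F$ be the coordinates outside the rare rows. Every product $g_ju_j$ is nonnegative, so $\langle g_F,u_F\rangle\le\langle g,u\rangle$ and

$$\|\epsilon_F\|_2\le\rho\,\frac{\cos(g,u)}{\cos(g_F,u_F)}\cdot\frac{\|g\|_2}{\|g_F\|_2}. \tag{12}$$

Suppose $F$ carries most of the gradient and has a cosine near the value $0.45$ reported for vision. Equation 12 then gives the third row below.

| | IWSLT14 Transformer | GPT-2 (30M) | GPT-2 (124M) |
|---|---|---|---|
| Best warm-started PSAM radius | 10 | 5 | 5 |
| Reported $\cos(g,u)$ | 0.058 | 0.040 | 0.060 |
| Implied bound on $\lVert\epsilon_F\rVert_2$ | 1.3 | 0.44 | 0.67 |
| Best warm-started SAM radius | 1 | 0.2 | 1 |

Under this supposition, gaps of 5× to 25× shrink to at most about 2×. The account can be tested directly: rare rows should hold most of $\|\epsilon_t\|_2^2$, and lag-free PSAM should prefer a much smaller radius.

## 8 CONCLUSION

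When rare tokens recur more slowly than Adam forgets, PSAM spends its radius on them. For embedding tables, we located the transition and determined the order of the normalizer and of the admissible radius. Equal Euclidean radii therefore need not give SAM and PSAM comparable strength.

Our analysis uses i.i.d. batches and leaves out the critical case $p=1-\beta_2$. For softmax layers it bounds the normalizer but does not determine the admissible radius. It also does not explain why PSAM generalizes better. Adversarial training of rare embeddings may itself be the useful effect, and comparing the lagged and lag-free methods would test this.

## A DETAILS FOR SECTION 4

### A.1 COUNTING RETURNING TOKENS

**Lemma A.1** (Hits)**.** *Under Assumption 4.1, let a set $\mathcal S\subseteq R$, and one coordinate $j(i)$ of each row $i\in\mathcal S$, be determined before batch $t$. Call $i$ a* hit *if exactly one sample of the batch contains $i$, and that sample has $|\partial_{j(i)}\ell(x_t;\xi)|\ge\kappa$. Let $X$ count the hits and let $\lambda(\mathcal S)=\sum_{i\in\mathcal S}\lambda_i$. Then*

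$$\tfrac12e^{-2\Lambda}\lambda(\mathcal S)\le\mathbb E_tX\le\lambda(\mathcal S),\qquad \mathrm{Var}_tX\le2S\lambda(\mathcal S).$$

*In particular, $\Pr_t\big(X<\lambda(\mathcal S)/C\big)\le C/\lambda(\mathcal S)$.*

*Proof.* Row $i$ is a hit with probability between $\frac12\lambda_i(1-\nu_i)^{B-1}$ and $\lambda_i$. Since $\nu_i\le1/2$, we have $(1-\nu_i)^{B-1}\ge e^{-2\Lambda}$.

Replacing one sample $\xi$ by an independent copy $\xi'$ changes $X$ by at most $|T(\xi)\cap\mathcal S|+|T(\xi')\cap\mathcal S|$. The Efron–Stein inequality gives

$$\mathrm{Var}_tX\le2B\,\mathbb E_t|T(\xi)\cap\mathcal S|^2\le2S\lambda(\mathcal S).$$

The last claim follows from Chebyshev's inequality. □

### A.2 PROOF OF THEOREM 4.2

Write $M=M(a)$. We reveal the batches in three stages.

*Step 1: steps before $t-a$.* Let

$$W_i=\beta^{-a}\sum_{l=a}^{t-2}\omega_{t-1,l}N_{t-1-l,i}^2,\qquad\text{so that}\qquad \mathbb EW_i\le\Lambda+\Lambda^2 .$$

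Let $R'$ contain the rows of $R$ with $W_i\le6(\Lambda+\Lambda^2)/\delta$, and put $M'=\sum_{i\in R'}\lambda_ir_i^a$. By Markov's inequality, each row is excluded with probability at most $\delta/6$. Hence $\mathbb E[M-M']\le\delta M/6$, and $M'\ge M/2$ with probability at least $1-\delta/3$. Condition on such a history.

*Step 2: steps $t-a,\dots,t-1$.* Let $\mathcal S$ be the rows of $R'$ that are inactive at all these steps. Let $I_i$ indicate $i\in\mathcal S$, and put $Y=\lambda(\mathcal S)$. Then $\mathbb EY=M'$.

For $i,i'\in R'$, write $\nu_{ii'}=\Pr(i,i'\in T(\xi))$ and $\theta=\nu_{ii'}/\nu_{i'}\in[0,1]$. By convexity,

$$\mathbb E[I_iI_{i'}]=\big(\theta(1-\nu_i)+(1-\theta)(1-\nu_i-\nu_{i'})\big)^{aB}\le\theta r_i^a+r_i^ar_{i'}^a .$$

Since $\sum_{i'}\nu_{ii'}\le S\nu_i$, it follows that

$$\mathrm{Var}\,Y\le\sum_{i\in R'}\lambda_ir_i^a\,B\sum_{i'}\nu_{ii'}\le S\Lambda M' .$$

An inactive row has zero perturbed gradient, and in general $|g^+_{\tau,j}|\le GN_{\tau,i}/B$. Every coordinate of a row $i\in\mathcal S$ therefore has

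$$\hat v_{t-1,j}\le\beta^aG^2W_i/B^2\le C_\delta\beta^a/B^2 .$$

*Step 3: step $t$.* Apply Lemma A.1 to $\mathcal S$, using the first coordinate of each row. A hit has $|g_{t,j}|\ge\kappa/B$, so

$$\|u_t\|_2^2\ge\frac{X}{C_\delta(\beta^a+B^2c^2)}.$$

By Chebyshev's inequality and the lemma, $Y\ge M/4$ and $X\ge M/C$ except with probability $C/M$. This proves part 1.

For part 2, take $\delta=1/2$. Given the history of Step 1, we have $\mathbb EX\ge M'/C$ and

$$\mathbb EX^2\le2SM'+\mathbb EY^2\le CM'+M'^2 .$$

Thus $\Pr(X\ge1)\ge(\mathbb EX)^2/\mathbb EX^2\ge\min\{M,1\}/C$. □

### A.3 PROOF OF THEOREM 4.4

Define the staleness

$$A_j=\sup\{b\in\mathbb N,\ b\ge1:\hat v_{t-1,j}\le(1-\beta)\beta^bs_j^2\},\qquad\sup\emptyset=0 .$$

It is determined before batch $t$. Suppose $A_j\ge b$ with $b<t$. Then equation 3 forces $|g^+_{t-1-l,j}|\le\beta^{(b-l)/2}s_j$ for $l=0,\dots,b-1$. Given its past, each of these events has probability at most $r_j+K\beta^{(b-l)/2}$. With $\bar r_j=\max\{r_j,\beta^2\}$, successive conditioning gives

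$$\Pr(A_j\ge b)\le\prod_{l=1}^b\big(r_j+K\beta^{l/2}\big)\le\bar r_j^{\,b}\prod_{l\ge1}\big(1+K\beta^{l/2-2}\big)\le C\bar r_j^{\,b}.$$

Let $J_a$ be the coordinates of $J$ that are active at step $t$ and have $A_j\ge a$. Activity is independent of the past, so $\Pr(j\in J_a)\le Cp_j\bar r_j^{\,a}$.

Any other coordinate of $J$ either is inactive, so that $u_{t,j}=0$, or has $A_j=b<a$. In the second case $\hat v_{t-1,j}>(1-\beta)\beta^{b+1}s_j^2$, and so

$$|u_{t,j}|\le C\beta^{-b/2}|g_{t,j}|/s_j .$$

Hölder's inequality on the event that $j$ is active gives $\mathbb E_t|g_{t,j}|^q\le Kp_js_j^q$. Therefore

$$\mathbb E\big[|u_{t,j}|^q\mathbf 1\{A_j=b\}\big]\le C\beta^{-bq/2}p_j\bar r_j^{\,b}.$$

Summing over $j$ and $b<a$ gives equation 5. □

## B DETAILS FOR SECTION 5

### B.1 PROOF OF THEOREM 5.2

Let $r=1-p$ and $\mu(a)=Vr^a/(a+1)$. Since $\sum_i\nu_i\le S$, we have $\nu_V\le S/V$. Also $p_V\le\lambda_V\le\log(1/r_V)$. Hence all $\lambda_i$ are bounded below, and $B\ge V/C$.

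**Zipf sums.** We claim that, for $0\le a\le V$,

$$M(a)\ge\mu(a)/C,\qquad\overline M(a)\le C\mu(a)+CV\beta^{2a}. \tag{13}$$

In this range $r_V^a\asymp r^a$. Bernoulli's inequality gives $r_i\le r_V^{(V/i)^\zeta}$, and $(V/i)^\zeta\ge1+\zeta(V-i)/V$. Summing a geometric series yields $\sum_ir_i^a\le C\mu(a)$, which gives the second bound.

For the first, take the rows with $V-i<V/(2a+2)$. There are at least $V/(2a+2)$ of them, all in $R$. They satisfy $\nu_i\le\nu_V(1+C/(a+1))$, so

$$\log(r_V/r_i)\le2B(\nu_i-\nu_V)\le C/(a+1).$$

Thus $r_i^a\ge r^a/C$ for each of them.

**The case $p>1-\beta$.** Theorem 4.2 with $a=0$ gives $\|u_t\|_2^2=\Omega_P(V)$.

Put $\bar r=\max\{r,\beta^2\}<\beta$, so that $\overline M(b)\le CV\bar r^{\,b}$. For $a=\lceil2\log V/\log(1/\bar r)\rceil$, the set $J_a$ is empty with probability tending to one. Equation 5 then gives $\sum_j|u_{t,j}|^q=O_P(V)$ whenever $q\in[2,4]$ and $\beta^{q/2}>\bar r$.

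The choice $q=2$ gives $\|u_t\|_2=O_P(\sqrt V)$. A choice $q>2$ gives $\|u_t\|_\infty=O_P(V^{1/q})$, which proves part 1.

**The case $p<1-\beta$.** Now $r>\beta$, so $\overline M(a)\le C\mu(a)$. Using $(a+1)/(a-l+1)\le l+1$ for $l\le a$,

$$\sum_{b<a}\beta^{-b}\mu(b)\le\beta^{-a}\mu(a)\sum_{l\ge1}(l+1)(\beta/r)^l\le C\beta^{-a}\mu(a).$$

Fix $y>0$ and let $a(y)$ be the least $a$ with $\mu(a)\le y$. For large $V$, we have $ry/2\le\mu(a(y))\le y$ and $a(y)\sim\log V/\log(1/r)$. In particular $a(y)<t$. Since $r=\beta^\alpha$,

$$\beta^{-a(y)}=\left(\frac{V}{(a(y)+1)\,\mu(a(y))}\right)^{1/\alpha}\asymp Z^2y^{-1/\alpha},$$

with constants independent of $y$ once $V$ is large. Also $B^2c^2=o(\beta^{a(y)})$.

Theorem 4.2(1) with a large $y$ gives $\|u_t\|_2=\Omega_P(Z)$. Theorem 4.2(2) with $y=(Cz^2)^{-\alpha}$, for a large enough $C$, gives the lower bound in equation 8.

Theorem 4.4 gives

$$\mathbb E|J_{a(y)}|\le Cy,\qquad\mathbb E\sum_{j\notin J_{a(y)}}u_{t,j}^2\le CZ^2y^{1-1/\alpha}. \tag{14}$$

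Hence $\Pr(\|u_t\|_2>zZ)\le Cy+Cy^{1-1/\alpha}z^{-2}$. Taking $y=z^{-2\alpha}$ completes part 3 and shows that $\|u_t\|_2=O_P(Z)$.

For part 2, choose $\sigma>0$ such that $\|u_t\|_2^2\ge\sigma Z^2$ with probability at least $1-\delta/4$. Since $\alpha<1$, we can fix $y$ so large that the sum in equation 14 is at most $\delta\sigma Z^2$ with probability at least $1-\delta/4$. With at least the same probability, $|J_{a(y)}|\le Cy/\delta$.

Finally, rows outside $R$ have $r_i\le r_V^{2^\zeta}$, and $\beta^2<r^2$. With $\gamma=\min\{2^\zeta,2\}>1$, the expected number of coordinates of $J_{a(y)}$ outside the rows of $R$ is at most $CVr^{\gamma a(y)}\to0$. A union bound proves part 2. □

### B.2 PROOF OF THEOREM 5.3(1)

Let $\mathcal I_b$ consist of the dense coordinates and the coordinates of the rows in the $b$-th sample $\xi_b$. Then $|\mathcal I_b|\le m+kS$, and

$$\sup_{\rho'\le\rho}\|g_t^+(\rho')-g_t\|_1\le\frac{\sqrt{m+kS}}{B}\sum_{b=1}^B\min\left\{2G,\ \frac{L\rho\,\|u_{t,\mathcal I_b}\|_2}{\|u_t\|_2}\right\}.$$

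The summands are bounded and identically distributed, and $\rho/\|u_t\|_2\to0$ in probability by Theorem 5.2. It therefore suffices to show that $\|u_{t,\mathcal I_1}\|_2=O_P(1)$.

Fix $a\ge1$ and $y\ge1$. By Appendix A.3, $|u_{t,j}|\le C\beta^{-a/2}y$ unless $A_j\ge a$ or $|g_{t,j}|>ys_j$. The set $\mathcal I_1$ is independent of the past. The expected number of its coordinates with $A_j\ge a$ is thus at most $C(m+kS)\max\{r_V,\beta^2\}^a$.

For any $j$, the event $|g_{t,j}|>ys_j$ has probability at most $K/y^4$, which handles the dense coordinates. For $j$ in row $i$, exchangeability and Cauchy–Schwarz give

$$\Pr\big(i\in T(\xi_1),\,|g_{t,j}|>ys_j\big)=\mathbb E\left[\frac{N_{t,i}}B\mathbf 1\{|g_{t,j}|>ys_j\}\right]\le\frac{\sqrt{K(\lambda_i+\lambda_i^2)}}{By^2}\le\frac{C\nu_i}{y^2},$$

because $\lambda_i$ is bounded below. These terms sum to at most $CkS/y^2$. Taking $a$ and $y$ large proves $\|u_{t,\mathcal I_1}\|_2=O_P(1)$.

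For the descent claim, equation 3 gives $D_t(\rho')\preceq(G+c)I$ and $\|U_t(\rho')\|_\infty\le(1-\beta)^{-1/2}$. Hence

$$\langle g_t,U_t(\rho')\rangle\ge\frac{\|g_t^+(\rho')\|_2^2}{G+c}-\frac{\|g_t^+(\rho')-g_t\|_1}{\sqrt{1-\beta}}.$$

Since $\mathbb E\|g_t-\nabla f(x_t)\|_2^2\le G^2/B\to0$, the right side is positive for all $\rho'\le\rho$ with probability tending to one. This holds for every sequence $\rho=o(Z)$, which is equivalent to $\rho_t^\star=\Omega_P(Z)$. □

### B.3 AN EXAMPLE AND PROOF OF THEOREM 5.3(2)

Take $m=k=S=1$. A sample is a Zipf token $i$ and an independent target $\chi$, uniform on $[-2,-1]\cup[1,2]$. Let $B$ be the integer nearest to $\log(1-p)/\log(1-\nu_V)$, and set

$$\ell(x;\xi)=\Gamma\sin w+\log\cosh(e_i-\chi),\qquad\Gamma=4/\sqrt{1-\beta}.$$

Run the warm start from $x_1=0$, with a learning rate so small that $\|x_\tau\|_\infty\le B^{-1/2}$ for $\tau\le t$. For large $V$ we have $B\ge4$ and $c\le1$.

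**The assumptions hold.** The loss is smooth with bounded gradient. Assumption 4.1 holds with $\kappa=\tanh(1/2)$. The dense gradient lies in $[\Gamma/2,\Gamma]$, so it satisfies Assumption 4.3 with scale $\Gamma$, and $\|\nabla f(x_t)\|_2\ge\Gamma/2$.

For row $i$, take $s_i=\sqrt{\lambda_i}/B$. The quantity $Bg_{\tau,i}$ is a sum of $B$ independent terms, each bounded by one and nonzero with probability $\nu_i$. By symmetry of $\chi$, its mean is at most $\lambda_i/\sqrt B\le\sqrt{\lambda_i}$ in absolute value. Its centered fourth moment is at most $C(\lambda_i+\lambda_i^2)$. Since $\lambda_i$ and $p_i$ are bounded below, the moment condition follows.

For the second condition we use the following fact (Rudelson & Vershynin, 2015, after Rogozin and Ball). A sum of $N$ independent real variables with densities at most $Q$ has density at most $\sqrt2Q/\sqrt N$. The variable $\tanh(e_i-\chi)$ has a bounded density. With $N=N_{\tau,i}$,

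$$\Pr\nolimits_\tau(N\ge1,\ |g_{\tau,i}|\le ys_i)\le Cy\,\mathbb E\sqrt{\frac{2\lambda_i}{N+1}}\le\sqrt2\,Cy,$$

because $\mathbb E[1/(N+1)]\le1/\lambda_i$. During the warm start $g^+=g$, so Assumption 4.3 holds.

**Descent fails at order $Z$.** Perturb along any direction $d$ with $d_w>0$. At some radius at most $5\|d\|_2/d_w$, the perturbed dense weight equals $\pi$, so $g^+_w=-\Gamma$. The rows of $g_t$ have total $\ell_1$ norm at most one. Therefore

$$\langle g_t,U_t\rangle\le-\frac\Gamma2\cdot\frac{\Gamma}{\Gamma+1}+\frac1{\sqrt{1-\beta}}\le-\frac{2\Gamma}5+\frac\Gamma4<0 .$$

For PSAM, $d=u_t$ and $d_w\ge1/4$, so $\rho_t^\star\le20\|u_t\|_2=O_P(Z)$. Part 1 gives the matching lower bound. For SAM, $d=g_t$ and $\|d\|_2/d_w\le3/2$, so the admissible radius is at most $8$. □

**A loss that satisfies the assumptions at every radius.** Replace $\Gamma\sin w$ by $\log\cosh(w-1)$, keeping the iterates in the same cube. The batch loss is then separable and convex. Since $\epsilon_{\tau,j}$ has the sign of $g_{\tau,j}$, we have $|g^+_{\tau,j}|\ge|g_{\tau,j}|$. The verification above, with dense scale one, then applies to arbitrary radii.

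### B.4 PROOF OF THEOREM 5.4

We use one consequence of equation 2. Suppose all rows of a set $\mathcal S$ have $\ell_1$ norm at most $H'$ at some point. Their logits then lie in $[-H',H']$, so each has softmax probability at most $e^{2H'}/|\mathcal S|$. At that point,

$$|\partial_j\ell|\le e^{2H'}/|\mathcal S|\qquad\text{for every coordinate $j$ of a row in }\mathcal S\setminus T(\xi). \tag{15}$$

Apply this to $R$ at $x_\tau$. Coordinates of inactive rare rows have $|g_{\tau,j}|\le e^{2H}/|R|$. Because $|R|\ge CaB$, hit coordinates have

$$|g_{\tau,j}|\ge\kappa/B-e^{2H}/|R|\ge\kappa/(2B).$$

Below, $C_1,C_2,\dots$ do not depend on the constant $C$ of the theorem, which is chosen last.

*Step 1: few absent rows are strongly perturbed.* Fix $\tau\in[t-a,t-1]$. Let $d_i$ be the smallest entry of $D_{\tau-1}$ in row $i$, attained at $j(i)$. Let $\mathcal B_\tau$ consist of the $\lfloor|R|/(4a)\rfloor$ rows of $R$ with the smallest $d_i$, and let $d_*=\max_{i\in\mathcal B_\tau}d_i$.

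Apply Lemma A.1 to $\mathcal B_\tau$. Except with probability $C_1a/(\lambda|R|)$, there are at least $\lambda|R|/(C_1a)$ hits. On this event,

$$\|u_\tau\|_2\ge\frac{\kappa}{2Bd_*}\sqrt{\frac{\lambda|R|}{C_1a}}.$$

Every coordinate of an inactive row $i\in R\setminus\mathcal B_\tau$ has $|u_{\tau,j}|\le e^{2H}/(|R|d_*)$. The unknown level $d_*$ cancels in the ratio, leaving

$$\|\epsilon_{\tau,i}\|_1\le C_2\,\rho_\tau\sqrt a/Z_{\rm sm}\le1 .$$

By a union bound, this holds at all $a$ steps except with probability $C_1a^2/(\lambda|R|)$.

*Step 2: most second moments stay small.* Let $\mathcal S$ be the rows of $R$ that, at each of these steps, are inactive and outside $\mathcal B_\tau$. This set is determined before batch $t$, and

$$|\mathcal S|\ge|R|-aSB-|R|/4\ge|R|/2 .$$

On the event of Step 1, its rows have $\ell_1$ norm at most $H+1$ at all $a$ perturbed points. By equation 15 and $\beta^a\le|R|^{-2}$, their coordinates satisfy

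$$\hat v_{t-1,j}\le\big(2e^{2H+2}/|R|\big)^2+\beta^aG^2\le C_3/|R|^2 .$$

The corresponding entries of $D_{t-1}$ are thus at most $C_4/|R|$.

*Step 3: many of these rows return.* By Lemma A.1, the set $\mathcal S$ has at least $\lambda|R|/C_5$ hits at step $t$, except with probability $C_5/(\lambda|R|)$. Each hit has $|u_{t,j}|\ge\kappa|R|/(2C_4B)$. Hence $\|u_t\|_2\ge Z_{\rm sm}/C_6$. Adding the failure probabilities gives equation 10. □

## C PROOF OF PROPOSITION 6.1

**Part 1.** The bound on $\|\bar u_t\|_\infty$ follows from $\omega_{t,0}\ge1-\beta$, and it gives $\|\bar u_t\|_2\le C\sqrt V$.

The argument of Appendix A.2 does not use the direction of earlier perturbations. With $a=0$, it yields, with probability at least $1-\delta$, at least $V/C_\delta$ coordinates satisfying

$$\kappa/B\le|g_{t,j}|\le G/B,\qquad\hat v_{t-1,j}\le C_\delta/B^2 .$$

The second moment in $D_t(0)$ is a convex combination of $\hat v_{t-1}$ and $g_t^2$, and $c\le1/B$ for large $V$. Each such coordinate therefore has $|\bar u_{t,j}|\ge1/C_\delta$. This proves part 1. It also shows that $\|g_t\|_2=\Omega_P(\sqrt V/B)$.

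**Part 2.** On the event of Theorem 5.2(2), let $\mathcal C$ be the coordinates of the at most $C_\delta$ rows it provides. For any nonzero vector $d$,

$$|\cos(u_t,d)|\le\frac{\|d_{\mathcal C}\|_2}{\|d\|_2}+\sqrt\delta .$$

For $d=\bar u_t$, the first term tends to zero in probability by part 1. For $d=g_t$, note that $\mathbb Ee^{N_{t,i}}\le e^{2\Lambda}$ for $i\in R$, so $\max_{i\in R}N_{t,i}=O_P(\log V)$. Thus $\|g_{t,\mathcal C}\|_2=O_P(\log V/B)$, and the first term again tends to zero. Since $\delta$ is arbitrary, both cosines tend to zero in probability.

Finally, $(\sqrt{\hat v_{t,j}}-\sqrt{\hat v_{t-1,j}})^2\le\hat v_{t,j}+\hat v_{t-1,j}$. Summed over the coordinates of $R$, this has expectation at most $2kVG^2(\Lambda+\Lambda^2)/B^2$, which is $O(1/V)$ because $B\ge V/C$. □
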